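# Linear Convergence without Bounded Iterates for Asynchronous Gossip in Non-Smooth Convex Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-PD is an asynchronous gossip method for non-smooth convex optimization that stores two vectors per node. Its linear rate for piecewise linear-quadratic (PLQ) losses is known only when the random iterates are assumed to stay in a fixed bounded set. We remove this assumption. Almost every trajectory converges at a linear rate independent of the initial point, after a random delay whose mean grows at most linearly with the initial distance. This behavior is equivalent to a local error bound, which all PLQ problems satisfy. Our analysis allows step sizes up to a limit set by effective resistances, which is $n/2$ times the earlier value on the complete graph. The rate cannot hold in mean square in general: on every network with at least three nodes, one distant outlier makes the expected error of median estimation decay only polynomially. For coercive PLQ losses, one extra scalar per node restores a linear mean-square rate. Finally, for piecewise linear problems with a unique primal-dual solution, we determine the local convergence time up to universal constants.

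## 1 Introduction

Gossip algorithms let small devices solve a common learning problem through pairwise exchanges [2]. When some measurements are corrupted, the natural estimators are medians, quantiles and their regression analogues, all of which minimize non-smooth losses. The classical asynchronous primal-dual methods for such losses keep variables on every edge [3, 4].

Van Elst, Fercoq, Colin and Clémençon [1] proposed Goal-PD, which needs only two vectors per node. They proved almost-sure convergence for one step-size rule. Their main rate theorem gives linear convergence in mean square for PLQ losses, *provided that the iterates remain in a bounded set*. This set must be deterministic, because the rate depends on its radius. Their Lyapunov function, however, decreases only on average, so it does not provide such a set. Related randomized primal-dual analyses use the same hypothesis [5, 6, 7].

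In this paper, we determine what holds without it. The main tool is an inequality that converts a local error bound into a restoring force valid at every distance from the solution set. We obtain the following results.

• **Larger step sizes.** Goal-PD converges on an interval of step sizes determined by effective resistances. For Lipschitz losses, we also give an explicit $O(1/t)$ rate.

• **Linear convergence from every initial point.** We prove a non-asymptotic linear rate with no hypothesis on the iterates, under a condition that is also necessary. It covers all PLQ problems and the geometric median of distinct, non-collinear points.

• **Mean-square behavior.** Both the hypothesis and the conclusion of the rate theorem of [1] can fail for median estimation. A clipped variant achieves that conclusion without the hypothesis.

• **Explicit rate.** For quantiles, the exponent is governed by the smallest eigenvalue of the Laplacian grounded at the node holding the quantile. On the cycle it has order $n^{-3}$, whereas the exponent in [1] is $O(n^{-7})$.

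Section 2 discusses earlier work, Section 3 states the results, and Section 4 applies them to robust estimation. Complete proofs are in the supplementary materials.

## 2 Preliminaries

We first fix notation and describe the closest guarantees, and then introduce the running example.

### 2.1 Decentralized Convex Optimization

Matrices carry the Frobenius inner product. We write $\|x\|_M^2=\langle x,Mx\rangle$ for $M\succeq0$, and $M^+$ for the pseudo-inverse. The proximal map is $\operatorname{prox}_{\sigma,f}(v)=\arg\min_u\{f(u)+\|u-v\|^2/(2\sigma)\}$.

**Problem Formulation.** Each of $n\ge2$ nodes holds a closed proper convex function $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. The goal is to minimize $f=\frac1n\sum_if_i$, whose set of minimizers is $X^\star$. A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

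| Method | Step scale $s$ | Assumes bounded iterates | Linear rate (PLQ) |
|---|---|---|---|
| Goal-PD [1] | $p_{\min}$ | yes | in mean square |
| Goal-PD (Theorem 2) | $(0,1/R]$ | no | on almost every path |
| Clipped Goal-PD (Corollary 1) | $(0,1/R]$ | no | in mean square |

*Table 1. The scale $s$ is defined in (2), and $1/R\ge p_{\min}$ always. The last row concerns real-valued losses and needs either coercivity or a known bound on one minimizer.*

**Primal-Dual Methods.** Goal-PD is a boundary case of Pure-CD [5]. The PLQ rates of Pure-CD, stochastic PDHG [6] and block-coordinate TriPD [7] rely on compactness, which [5] identifies as a limitation of the available analyses. Xiao and Liu [9] obtain a linear rate for a restarted method under quadratic growth of a smoothed gap.

**Error Bounds.** Yang, Jiang, Liu and Yue [8] derive asymptotic almost-sure rates from local error bounds. They require a merit function that decreases on every path, which the Lyapunov function of Goal-PD does not. Like them, we change variables by integrating the reciprocal of a decrease modulus. The necessity of error bounds for linear convergence is known for deterministic iterations [10].

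**Effective Resistances.** The dual norm $\|\cdot\|_{L^+}$ and the maximal edge resistance appear in accelerated gossip for smooth strongly convex objectives [11, 12]. We borrow both for the non-smooth setting.

### 2.2 Median and Quantile Estimation

The $\alpha$-quantile of $a_1,\dots,a_n\in\mathbb R$, for $\alpha\in(0,1)$, corresponds to the pinball losses
$$f_i(u)=\max\{\alpha(a_i-u),\,(1-\alpha)(u-a_i)\}.$$
They are piecewise linear, Lipschitz and coercive. Dedicated protocols compute quantiles in $O(\log n)$ rounds on the complete graph [14]. Our lower bounds concern the general-purpose method Goal-PD, and not the quantile problem itself.

## 3 Goal-PD without Bounded Iterates

We describe the state space and the admissible step sizes, recall the algorithm, and then state the guarantees.

### 3.1 Problem Formulation and Framework

Let $([n],E)$ be a connected simple graph. At each iteration, an edge $e$ is drawn independently with probability $p_e\ge p_{\min}:=\min_ep_e>0$. For $e=(k,l)$, let $b_e\in\mathbb R^n$ have entry $1$ at $k$, entry $-1$ at $l$, and zeros elsewhere. Define
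$$L=\sum_ep_eb_eb_e^\top,\qquad \pi_i=\sum_{e\ni i}p_e,\qquad \Pi=\operatorname{diag}(\pi_i),\qquad R=\max_e\,b_e^\top L^+b_e,$$
and let $\lambda_2$ be the smallest positive eigenvalue of $L$.

The effective resistance $b_e^\top L^+b_e$ equals $\max\{(b_e^\top u)^2:u^\top Lu\le1\}$. It therefore lies between $1/\pi_i$ and $1/p_e$ for each $i\in e$, and
$$p_{\min}\le 1/R\le\pi_{\min}.\tag{1}$$

Let $\mathcal C\subset\mathbb R^{n\times p}$ be the space of matrices with equal rows, and let $P$ be the orthogonal projector onto $\mathcal C^\perp$. We identify an element of $\mathcal C$ with its common row when convenient. States are pairs $z=(x,\mu)\in\mathcal H:=\mathbb R^{n\times p}\times\mathcal C^\perp$. With $g(x)=\sum_if_i(x_i)$, the KKT operator is
$$F(x,\mu)=(\partial g(x)-\mu,\ Px).$$
As in [1], we assume throughout that $\mathcal Z^\star=F^{-1}(0)$ is nonempty. It is closed and convex.

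We fix $\rho>0$ and use the step sizes
$$\sigma_i=\frac{s}{\rho\pi_i},\qquad 0<s\le\frac1R.\tag{2}$$
The rule of [1] is $s=p_{\min}$, which is admissible by (1). On the uniformly sampled complete graph, $1/R=1/(n-1)=(n/2)p_{\min}$.

### 3.2 Algorithm and Convergence Analysis

> **Algorithm 1: Goal-PD [1].** Start from $z^0\in\mathcal H$, for instance with $\mu^0=0$. At each iteration, draw $e=(k,l)$ and, for $i\in\{k,l\}$:
> 1. compute $y_i=\operatorname{prox}_{\sigma_i,f_i}(x_i+\sigma_i\mu_i)$ and form $\bar y=(y_k+y_l)/2$;
> 2. set $\mu_i\leftarrow\mu_i+\rho(\bar y-y_i)$ and $x_i\leftarrow\bar y$.

For the analysis, we define $y_i$ at every node, along with $r=y-x$ and $h_i=\mu_i-r_i/\sigma_i\in\partial f_i(y_i)$. We write $\mathbb E_t$ for expectation given the first $t$ edges. Set
$$\theta=\frac{\lambda_2}{20\pi_{\max}}\le\frac1{10},\qquad \omega=\max\Big\{\frac{1-sR}4,\frac\theta8\Big\}\in\Big(0,\frac14\Big],$$
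$$V(z)=\|z\|_V^2=\frac12\|x\|^2+\frac\theta2\|Px\|^2+\frac{s}{\rho^2}\|\mu\|_{L^+}^2.$$
Let $d(z)$ be the distance from $z$ to $\mathcal Z^\star$ in this norm, and let $d_t=d(z^t)$. For $s=p_{\min}$, the quantity $\rho d_t^2$ agrees with the error measured in [1] up to a factor $1+\theta$. Indeed, $\|\mu\|_{L^+}^2$ is the least value of $\sum_e\|\lambda_e\|^2/p_e$ over edge multipliers that aggregate to $\mu$.

The first result refines [1, Proposition 1], which itself adapts [5]. It allows larger steps and has a strictly positive disagreement term.

**Proposition 1 (One-Iteration Inequality).** *For $z^\star=(x^\star,\mu^\star)\in\mathcal Z^\star$, let*
$$\Phi(z)=\tfrac14\|r\|_\Pi^2+\omega\|y\|_L^2,\qquad \Gamma(z,z^\star)=\langle h-\mu^\star,y-x^\star\rangle\ge0 .$$
*Then*
$$\mathbb E_tV(z^{t+1}-z^\star)\le V(z^t-z^\star)-\Phi(z^t)-\tfrac s\rho\,\Gamma(z^t,z^\star).$$

The proof is in Appendix A. Its first consequence concerns general convex losses.

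**Theorem 1 (Almost-Sure Convergence).** *The iterates converge almost surely and in mean square to a random point $z^\infty\in\mathcal Z^\star$.*

*Suppose moreover that the $f_i$ are $G$-Lipschitz, $s\le1/(2R)$ and $\mu^0=0$. Let all nodes start at one point within distance $D>0$ of $X^\star$, and take $\rho=(G/D)\sqrt{2s/\lambda_2}$. Then $\hat y^t=\frac1t\sum_{k<t}y^k$ satisfies*
$$\frac1n\sum_i\mathbb E f(\hat y_i^t)-\min f\le\frac{20\,GD}{t\sqrt{s\lambda_2}}.$$

*Proof Sketch.* Convergence follows from the quasi-Fejér argument of [17] and a moment bound of order larger than two. For the rate, $\mu^t$ records the accumulated disagreement up to a martingale controlled by $\Phi$. See Appendix B. ∎

On the complete graph, the factor $(s\lambda_2)^{-1/2}$ equals $n-1$ for $s=1/(2R)$, compared with order $n^{3/2}$ for $s=p_{\min}$. Rates of order $1/t$ are known for Pure-CD with its own step sizes [5] and for synchronous gossip [13]. Forming $\hat y^t$ requires an accumulator and the iteration count; none of the later results uses it.

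For linear convergence, we need regularity only near the solution set.

**Assumption 1 (Local Error Bound).** *There are $\kappa,\delta>0$ such that $d(z)\le\kappa\|v\|$ whenever $v\in F(z)$ and $d(z)\le\delta$.*

**Remark 1 (PLQ losses).** Assumption 1 holds whenever all the $f_i$ are PLQ. The graph of $F$ is then a finite union of polyhedra [15, Proposition 12.30]. For such maps, Robinson [16] gives $\kappa',\varepsilon>0$ with $d(z)\le\kappa'\|v\|$ whenever $v\in F(z)$ and $\|v\|\le\varepsilon$. It suffices to take $\delta=1$ and $\kappa=\max\{\kappa',1/\varepsilon\}$.

The next lemma replaces the boundedness hypothesis. It relies on the term $\Gamma$, whose analogue is discarded in the rate proof of [1].

**Lemma 1 (Global Drift).** *Under Assumption 1, there is $c_0\in(0,1)$ such that every $z\in\mathcal H$, with $V$-projection $z_\star$ onto $\mathcal Z^\star$, satisfies*
$$\Phi(z)+\tfrac s\rho\,\Gamma(z,z_\star)\ge c_0\,d(z)\min\{d(z),\delta\}.$$

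*Proof Sketch.* We apply the resolvent of the KKT operator to a point of the segment $[z_\star,z]$ at which the local bound is available. Monotonicity transfers the resulting estimate to $z$. See Appendix C. ∎

We can now state the main result.

**Theorem 2 (Linear Convergence).**

*(a) Assumption 1 holds if and only if there are $c,K>0$ with the following property. For every $z^0\in\mathcal H$, there is a random variable $T\ge0$ such that*
$$\|z^t-z^\infty\|_V^2\le d_0^2\,e^{-c(t-T)}\ \ \text{for all }t\ge0\text{ a.s.},\qquad (\mathbb ET^2)^{1/2}\le K(1+d_0).\tag{3}$$
*In particular, (3) holds for every PLQ problem.*

*(b) Under Assumption 1, suppose that the increments $\|z^{t+1}-z^t\|_V$ have a deterministic bound. Then $\mathbb E\|z^t-z^\infty\|_V^2\le K'e^{-c't}$ for some $K',c'>0$. Such a bound exists whenever the sets $\operatorname{dom}f_i$ are bounded.*

*Proof Sketch.* By Lemma 1, the quantity $\log d_t^2+2d_t/\delta$ has drift at most $-c_0$ everywhere. Its fluctuations split into a martingale with bounded increments and a martingale of total variance $O(d_0^2)$. See Appendix C. ∎

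Part (a) shows that the squared error is permanently below $\varepsilon d_0^2$ after $O(1+d_0)+c^{-1}\log(1/\varepsilon)$ iterations on average. Part (b) recovers the geometric decay of [1, Theorem 2], since bounded iterates have bounded increments. It needs no bound on the multipliers, so a local operation can enforce its hypothesis.

> **Algorithm 2: Clipped Goal-PD.** Node $i$ also stores a radius $B_i$. The two active nodes replace their radii by the larger one. They then perform the update of Algorithm 1, with the proximal minimization restricted to $[-B_i,B_i]^p$.

For coordinatewise separable losses, this restriction simply clips $y_i$.

**Corollary 1 (Mean-Square Rate with Clipping).** *Let the $f_i$ be real-valued and PLQ. Suppose that $[-B,B]^p$ meets $X^\star$, where $B=\max_iB_i^0$. Then, from every initial state, Algorithm 2 satisfies*
$$\mathbb E\sum_i\operatorname{dist}(x_i^t,X^\star)^2\le K'e^{-c't}$$
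*for some $K',c'>0$. If every $f_i$ is coercive, the local choice $B_i^0=\max\{\|u\|_\infty:f_i(u)\le f_i(0)\}$ always meets the requirement.*

Without clipping, (3) cannot be upgraded to a geometric bound in expectation.

**Theorem 3 (Polynomial Lower Bound).** *Let $n\ge3$. There are $K_0,\beta>0$, depending only on the graph, the sampling law, $s$ and $p$, with the following property. Suppose that the $f_i$ are $G$-Lipschitz, $X^\star$ is bounded, and $\rho\|Px^0\|\ge K_0G$. Then no deterministic bounded set contains the iterates of Algorithm 1 almost surely, and*
$$\liminf_{t\to\infty}\,t^{\beta}\,\mathbb Ed_t^2>0 .$$

*Proof Sketch.* A suitable sequence of $O(\log t)$ edges moves the network average to a distance of order $t$. This sequence has polynomially small probability, and the average can only drift back at bounded speed. The mechanism resembles the power laws of random linear recursions [19]. See Appendix D. ∎

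For median estimation with $x_i^0=a_i$, one sufficiently distant observation satisfies the hypothesis. This does not contradict [1, Theorem 2], whose boundedness assumption fails on these instances.

**Remark 2 (On the delay $T$).** Under Assumption 1, one always has $\mathbb Ed_t^2=O(t^{-\beta'})$ for some $\beta'>0$. In the setting of Theorem 3, no $T$ satisfying (3) has finite moments of all orders. For Lipschitz losses with bounded $X^\star$, the linear dependence on $d_0$ in (3) cannot be improved. These claims are also proved in Appendix D.

We finally make the exponent explicit. Suppose that each $f_i$ is a maximum of finitely many affine functions and that $\mathcal Z^\star=\{z^\star\}$. Define
$$U_i=\big(\partial f_i(x^\star)-\partial f_i(x^\star)\big)^\perp,\qquad \ell=\min\big\{\|u\|_L^2:\ u_i\in U_i\ \forall i,\ \|u\|=1\big\},\qquad \nu=\min\{s,\ell\}.$$
Thus $U_i$ is the space of directions along which $f_i$ is locally affine. We measure the local mean-square behavior by $\Lambda_t=\limsup_{z^0\to z^\star}\mathbb Ed_t^2/d_0^2$.

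**Theorem 4 (Explicit Rate for Piecewise Linear Functions).** *In this setting, $0<\ell\le2/R$, and (3) holds with $c=\omega\nu/4$. Moreover,*
$$\Lambda_t\le\tfrac{13}{11}e^{-\omega\nu t/4}\ \text{ for all }t,\qquad \Lambda_t\ge\tfrac14\ \text{ for }t\le\tfrac1{25\nu}.$$
*If $n\ge3$ and all $\pi_i$ are equal, then also $\liminf_t\Lambda_t^{1/t}\ge e^{-8\nu}$.*

*Proof Sketch.* Near $z^\star$ the iteration is linear, as in deterministic identification results [20]. We add a primal-dual cross term to $V$, in the spirit of hypocoercivity [21]. The lower bounds track the eigenvector associated with $\ell$. See Appendix E. ∎

For $s=1/(2R)$, we have $\omega=1/8$ and $\nu\ge\ell/4$. Hence **(3) holds with $c=\ell/128$ for every $\rho$**. With this step, reducing the local mean-square error by a large fixed factor takes $\Theta(1/\ell)$ iterations, and no admissible step improves this order.

## 4 Examples

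We apply the results to three estimation problems considered in [1].

**Quantiles.** Suppose that the data are distinct and $\alpha n\notin\mathbb Z$. The quantile is then a single observation $a_j$. The other losses are differentiable there, so the multiplier is unique and Theorem 4 applies. Here $\ell$ is the smallest eigenvalue of $L$ with row and column $j$ removed. The exponent therefore depends on the data only through the index $j$.

Every $u$ with $u_j=0$ satisfies $\|Pu\|^2\ge\|u\|^2/n$. Together with the test vector equal to one off $j$, this gives
$$\lambda_2/n\le\ell\le\pi_j/(n-1).$$

For comparison, in the notation of [1, Appendix E], the exponent there is at most $\kappa_p/(4c_AC_2C_3)$. Substituting the definitions bounds it by $\lambda_2^2\pi_{\min}/(128\deg_{\max})$, whatever the value of $\rho$ and of the error-bound constant.

| Graph (uniform sampling) | Exponent in [1] | Theorem 4 with $s=1/(2R)$ |
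|---|---|---|
| Complete | $O(n^{-4})$ | $\Theta(n^{-2})$ |
| Regular expander of fixed degree | $O(n^{-3})$ | $\Theta(n^{-2})$ |
| Cycle | $O(n^{-7})$ | $\Theta(n^{-3})$ |

*Table 2. On the complete graph, $\ell=2/(n(n-1))$. On the cycle, $\ell=\frac2n(1-\cos\frac\pi n)$.*

**Median regression.** The losses are piecewise linear, so (3) holds for every dataset. Theorem 4 applies when the KKT pair is unique.

**Geometric median.** The losses $f_i(u)=\|u-a_i\|$ are not PLQ for $p\ge2$, so [1] gives no rate for them. Appendix F verifies Assumption 1 when the $a_i$ are distinct and not collinear. Hence (3) holds.

## 5 Conclusion

Goal-PD converges linearly along almost every path on every PLQ problem, from every initial point, and with steps up to the resistance limit. Rare edge sequences can destroy the corresponding mean-square rate, and clipping restores it. We have not shown that the range (2) is maximal. The empirical rule $\sigma_i=1/(\rho\deg i)$ of [1] also remains without a general guarantee under non-uniform sampling.

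# Supplementary Materials

Appendices A and B prove Proposition 1 and Theorem 1. Appendix C proves Lemma 1, Theorem 2 and Corollary 1. Appendices D and E prove Theorems 3 and 4, and Appendix F treats the geometric median.

Replacing $(f_i,\mu_i,\sigma_i)$ by $(f_i/\rho,\mu_i/\rho,\rho\sigma_i)$ reduces every statement to the case $\rho=1$, which we assume from now on. Then $\sigma_i\le1$ by (1). We write $z^+$ for the state after one step from $z$, and $\Delta$ for a one-step increment.

## A Proof of Proposition 1

Let $I_e$ be the coordinate projector onto the endpoints of $e$, so that $\mathbb EI_e=\Pi$. The definitions give
$$\Delta\mu=-\tfrac12b_eb_e^\top y,\qquad \Delta x=I_er+\Delta\mu,\qquad \Pi r=s(\mu-h).\tag{4}$$

Fix $\hat x\in\mathcal C$. Replacing $x_i$ by $y_i$ changes $\|x_i-\hat x_i\|^2$ by $2\langle r_i,y_i-\hat x_i\rangle-\|r_i\|^2$. Averaging the two endpoints then subtracts $\frac12\|y_k-y_l\|^2$. Thus
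$$\tfrac12\mathbb E\|x^+-\hat x\|^2=\tfrac12\|x-\hat x\|^2+\langle\Pi r,y-\hat x\rangle-\tfrac12\|r\|_\Pi^2-\tfrac14\|y\|_L^2.\tag{5}$$

Since $L^+L=P$ and $\mathbb E\|\Delta\mu\|_{L^+}^2\le\frac R4\|y\|_L^2$, we also have
$$\mathbb E\|\mu^+-\mu^\star\|_{L^+}^2\le\|\mu-\mu^\star\|_{L^+}^2-\langle\mu-\mu^\star,y-x^\star\rangle+\tfrac R4\|y\|_L^2.\tag{6}$$
Add $s$ times (6) to (5) with $\hat x=x^\star$. By (4), the inner products sum to $-s\Gamma$. The total expected increment is therefore at most
$$-s\Gamma-\tfrac12\|r\|_\Pi^2-\tfrac{1-sR}4\|y\|_L^2.\tag{7}$$

It remains to treat $\|Px\|^2$. Put $\chi=\pi_{\max}/\lambda_2$. From $L\preceq2\Pi$ we get $\chi\ge\frac12$ and
$$\|Px\|_\Pi\le\sqrt\chi\,\|x\|_L\le\sqrt\chi\,\big(\|y\|_L+\sqrt2\|r\|_\Pi\big).$$
Use (5) with $\hat x=x-Px$, together with $\|Px^+\|\le\|x^+-\hat x\|$ and Young's inequality:
$$\begin{aligned}\tfrac12\mathbb E\|Px^+\|^2-\tfrac12\|Px\|^2&\le\langle\Pi r,Px\rangle+\tfrac12\|r\|_\Pi^2-\tfrac14\|y\|_L^2\\&\le\big(2\chi+\sqrt{2\chi}+\tfrac12\big)\|r\|_\Pi^2-\tfrac18\|y\|_L^2\\&\le5\chi\|r\|_\Pi^2-\tfrac18\|y\|_L^2 .\end{aligned}$$
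Multiplying by $\theta=1/(20\chi)$ and adding to (7) proves the inequality. Monotonicity of $\partial g$ gives $\Gamma\ge0$. ∎

## B Proof of Theorem 1

### B.1 Preliminary bounds

Write $V(z)=\langle z,Mz\rangle$ with $M$ positive definite on $\mathcal H$. The operator $F$ is a subdifferential plus a skew linear map, so it is maximal monotone. Hence $\mathcal A=M^{-1}F$ is maximal monotone for $\langle\cdot,\cdot\rangle_V$.

Set $\tilde z=(y,\mu)$ and $w=M^{-1}(h-\mu,Py)$. Then
$$w\in\mathcal A(\tilde z),\qquad\langle w,\tilde z-z^\star\rangle_V=\Gamma(z,z^\star).\tag{8}$$
For each edge, the vectors $z^+-z$, $\tilde z-z$ and $w$ are linear in $(r,Py)$, while $\Phi$ is a positive definite quadratic form in $(r,Py)$. So there is a constant $C\ge1$ such that, for all states and edges,
$$\|z^+-z\|_V\le C\sqrt\Phi,\qquad\|\tilde z-z\|_V+\|w\|_V\le C\sqrt\Phi.\tag{9}$$

Proposition 1 implies
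$$\Phi(z)\le d(z)^2,\qquad\sum_t\mathbb E\Phi(z^t)\le d_0^2.\tag{10}$$
Consequently, $\Delta V=V(z^+-z^\star)-V(z-z^\star)$ satisfies
$$|\Delta V|\le3C\|z-z^\star\|_V\|z^+-z\|_V\le3C^2\|z-z^\star\|_V\sqrt\Phi.\tag{11}$$

Let $\eta=1/(9C^4)$, abbreviate $V=V(z-z^\star)>0$, and put $\xi=\Delta V/V\ge-1$. Bernoulli's inequality gives
$$(1+\xi)^{1+\eta}\le1+(1+\eta)\xi+\eta\xi^2.$$
We have $\mathbb E\xi\le-\Phi/V$, and $\eta\xi^2\le\Phi/V$ by (11). So the right side has mean at most one. Points of $\mathcal Z^\star$ are fixed by the iteration, and we conclude that
$$\mathbb EV(z^t-z^\star)^{1+\eta}\le V(z^0-z^\star)^{1+\eta}.\tag{12}$$

### B.2 Convergence

Almost surely, the nonnegative supermartingales $V(z^t-z^\star)$ converge for all $z^\star$ in a countable dense subset of $\mathcal Z^\star$. They then converge for all $z^\star\in\mathcal Z^\star$, and $(z^t)$ is bounded.

By (9) and (10), $\tilde z^t-z^t\to0$ and $w^t\to0$ almost surely. The graph of $\mathcal A$ is closed, so any cluster point $z^\infty$ lies in $\mathcal Z^\star$. The convergent sequence $V(z^t-z^\infty)$ must then tend to zero. Finally, (12) gives uniform integrability, and hence convergence in mean square.

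### B.3 The sublinear rate

After normalization, $D=G\sqrt{2s/\lambda_2}$. Choose a KKT pair whose primal part is within distance $D$ of the starting point. Since $\|\mu_i^\star\|\le G$,
$$V_0:=V(z^0-z^\star)\le nD^2/2+snG^2/\lambda_2=nD^2.$$
As $\omega\ge1/8$, Proposition 1 gives $\sum_k\mathbb E[s\Gamma(z^k,z^\star)+\frac18\|y^k\|_L^2]\le V_0$. The subgradient inequality and Jensen's inequality yield
$$\mathbb E\big[g(\hat y^t)-g(x^\star)-\langle\mu^\star,\hat y^t\rangle\big]\le V_0/(st).$$

By (4), $\mu^t+\frac t2L\hat y^t$ is a martingale starting at zero. Its expected squared $L^+$-norm is at most $\frac R4\cdot8V_0\le V_0/s$. Also $\mathbb E\|\mu^t\|_{L^+}\le2\sqrt{V_0/s}$. Therefore
$$\mathbb E\|P\hat y^t\|\le\frac{\mathbb E\|\hat y^t\|_L}{\sqrt{\lambda_2}}\le\frac{6\sqrt nD}{t\sqrt{s\lambda_2}}.$$

Comparing each row of $\hat y^t$ with the average row gives $\sum_if(\hat y_i^t)\le g(\hat y^t)+2G\sqrt n\|P\hat y^t\|$. Moreover, $\langle\mu^\star,\hat y^t\rangle\le G\sqrt n\|P\hat y^t\|$. The quantity in the theorem is thus at most
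$$\frac{D^2}{st}+\frac{18GD}{t\sqrt{s\lambda_2}}=\frac{(18+\sqrt2)GD}{t\sqrt{s\lambda_2}}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Proof of Lemma 1

All norms and inner products in this subsection are those of $V$. Enlarge $\kappa\ge1$ so that $d(u)\le\kappa\|v\|$ whenever $v\in\mathcal A(u)$ and $d(u)\le\delta$.

Let $d=d(z)>0$ and $\varepsilon=\min\{d,\delta\}$. The point $q=z_\star+(\varepsilon/d)(z-z_\star)$ also projects onto $z_\star$, so $d(q)=\varepsilon$. By Minty's theorem, $I+\kappa\mathcal A$ is onto. Write $q=u+\kappa v$ with $v\in\mathcal A(u)$.

Monotonicity gives $\langle v,u-z_\star\rangle\ge0$. Hence
$$\|u-z_\star\|^2+\kappa^2\|v\|^2\le\varepsilon^2,\qquad\langle v,q-z_\star\rangle\ge\kappa\|v\|^2 .$$
In particular, the error bound applies at $u$, and $\varepsilon=d(q)\le\kappa\|v\|+d(u)\le2\kappa\|v\|$. Since $z-u=(d/\varepsilon-1)(q-z_\star)+\kappa v$, we obtain
$$\langle v,z-u\rangle\ge\frac d\varepsilon\,\kappa\|v\|^2\ge\frac{d\varepsilon}{4\kappa}.$$

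Next use monotonicity between $(u,v)$ and $(\tilde z,w)$, followed by (8) and (9):
$$\begin{aligned}\langle v,z-u\rangle&\le\langle v,z-\tilde z\rangle+\langle w,\tilde z-z_\star\rangle+\langle w,z_\star-u\rangle\\&\le\Gamma+C\varepsilon\sqrt\Phi\ \le\ \Gamma+\frac{\varepsilon^2}{8\kappa}+2\kappa C^2\Phi .\end{aligned}$$
As $\varepsilon\le d$, the two estimates give $d\varepsilon\le8\kappa\Gamma+16\kappa^2C^2\Phi$. The lemma follows with
$$c_0=\min\Big\{\frac s{8\kappa},\frac1{16\kappa^2C^2}\Big\}.\qquad∎$$

### C.2 The pathwise rate

We use a standard concentration bound. Let $\xi_t$ depend on the first $t+1$ edges, with $|\xi_t|\le B_0$. Hoeffding's lemma states that
$$\mathbb E_te^{\lambda(\xi_t-\mathbb E_t\xi_t)}\le e^{\lambda^2B_0^2/2}.$$
Take $\lambda=2\varepsilon/B_0^2$ and apply the maximal inequality for nonnegative supermartingales. For all $\varepsilon,a>0$,
$$\mathbb P\Big(\sup_{t\ge0}\Big[\sum_{k<t}(\xi_k-\mathbb E_k\xi_k)-\varepsilon t\Big]>a\Big)\le e^{-2\varepsilon a/B_0^2}.\tag{13}$$

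Suppose that Assumption 1 holds. Let $z_\star^t$ be the projection of $z^t$, and set
$$D_t=V(z^{t+1}-z_\star^t)-d_t^2,\qquad\xi_t=\frac{D_t}{d_t^2},\qquad\zeta_t=\frac{D_t}{\delta d_t}.$$
If $d_t=0$, the trajectory has stopped, and we put $\xi_t=-c_0$ and $\zeta_t=0$. Proposition 1, Lemma 1 and (9)–(11) give
$$\mathbb E_t(\xi_t+\zeta_t)\le-c_0,\qquad|\xi_t|\le3C^2,\qquad|\zeta_t|\le\frac{3C}\delta\|z^{t+1}-z^t\|_V.\tag{14}$$

The function $\psi(a)=\log a+2\sqrt a/\delta$, with $\psi(0)=-\infty$, is increasing and concave. Since $d_{t+1}^2\le d_t^2+D_t$,
$$\psi(d_{t+1}^2)\le\psi(d_t^2)+\xi_t+\zeta_t.\tag{15}$$

Put $c=c_0/2$ and
$$X=\sup_t\Big[\sum_{k<t}(\xi_k-\mathbb E_k\xi_k)-ct\Big],\qquad Y=\sup_t\Big|\sum_{k<t}(\zeta_k-\mathbb E_k\zeta_k)\Big|.$$
By (13), $\mathbb EX^2$ is bounded independently of $z^0$. Doob's inequality, (9) and (10) give
$$\mathbb EY^2\le4\sum_t\mathbb E\zeta_t^2\le36C^4d_0^2/\delta^2.$$
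Summing (15) yields
$$d_t^2\le d_0^2\exp(2d_0/\delta+X+Y-ct).$$
Finally, (9) and (10) imply
$$\|z^t-z^\infty\|_V\le C\sum_{k\ge t}d_k.\tag{16}$$
Thus (3) holds with
$$T=\frac1c\Big(\frac{2d_0}\delta+X+Y+2\log\frac{C}{1-e^{-c/2}}\Big).$$

### C.3 Necessity of the error bound

Assume (3), and fix an integer $t_0\ge4K+c^{-1}\log4$. If $d_0\le1$, then $T\le4K$ with positive probability. So some edge sequence gives $d_{t_0}\le d_0/2$. Along that sequence,
$$d_0/2\le\|z^{t_0}-z^0\|_V\le C\sum_{t<t_0}\sqrt{\Phi(z^t)}.$$
Proximal maps are nonexpansive, so $\sqrt\Phi$ is Lipschitz on $\mathcal H$. By (9), it grows by at most a fixed factor in each step. Hence $d_0\le C'\sqrt{\Phi(z^0)}$, with $C'$ independent of $z^0$.

Write $z^0=(x,\mu)$, and let $v=(h'-\mu,Px)\in F(z^0)$. Then $x_i=\operatorname{prox}_{\sigma_i,f_i}(x_i+\sigma_ih_i')$, so $\|r_i\|\le\sigma_i\|h_i'-\mu_i\|$. Also $\|Py\|\le\|Px\|+\|r\|$. Therefore $\sqrt{\Phi(z^0)}$ is at most a fixed multiple of $\|v\|$. This proves Assumption 1 with $\delta=1$ and completes (a).

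### C.4 The mean-square rate

We use an exponential drift argument in the style of Hajek [18]. If the increments are bounded, (14) gives $|\xi_t+\zeta_t|\le B_1$ for a constant $B_1\ge1$. For $0<\lambda\le c_0/B_1^2$, Hoeffding's lemma and (15) give
$$\mathbb E_te^{\lambda\psi(d_{t+1}^2)}\le e^{-\lambda c_0/2}e^{\lambda\psi(d_t^2)}.$$
Since $\lambda<1$ and $e^{\lambda\psi(d^2)}=d^{2\lambda}e^{2\lambda d/\delta}$, there is $K_\lambda$ such that
$$d^2/K_\lambda\le e^{\lambda\psi(d^2)}\le e^{2\lambda(1+1/\delta)d}\quad\text{for all }d\ge0.$$
It follows that
$$\mathbb Ed_t^2\le K_\lambda\,e^{2\lambda(1+1/\delta)d_0}\,e^{-\lambda c_0t/2}.\tag{17}$$
Proposition 1 and Fatou's lemma give $\mathbb E_tV(z^\infty-z_\star^t)\le d_t^2$. Hence $\mathbb EV(z^t-z^\infty)\le4\mathbb Ed_t^2$.

If the domains are bounded, so are all the $y_i$. Each $x_i$ is an initial value or an average of two such points. The increments (4) are then bounded. ∎

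### C.5 Proof of Corollary 1

Restrict every $f_i$ to $[-B,B]^p$. The restricted problem is PLQ, and its minimizers belong to $X^\star$. It has a KKT pair, since a minimizer in the cube keeps its original multiplier. Let $d_t$ now denote the distance to its KKT set.

Let $\tau$ be the first time at which all radii equal $B$. Before $\tau$, each step passes $B$ to a new node with probability at least $p_{\min}$, so $\tau$ has an exponential tail. From time $\tau$ on, Algorithm 2 is Algorithm 1 for the restricted problem.

All computed proximal points lie in $[-B,B]^p$. The increments are therefore bounded by a constant $B_2$, and $d_t\le d_0+B_2t$. Applying (17) from time $\tau$ gives
$$\mathbb Ed_t^2\le(d_0+B_2t)^2\,\mathbb P(\tau>t)+K_\lambda e^{-\lambda c_0t/2}\,\mathbb E\,e^{2\lambda(1+1/\delta)(d_0+B_2\tau)+\lambda c_0\tau/2}.$$
The last expectation is finite for small $\lambda$, which proves the rate.

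Finally, $\sum_if_i(x^\star)\le\sum_if_i(0)$ forces $f_i(x^\star)\le f_i(0)$ for some $i$. With the stated radii, $\|x^\star\|_\infty\le B_i^0$ for this $i$. ∎

## D Proof of Theorem 3

Put $N(z)=\|(Px,\mu)\|$ and $m(z)=\frac1n\sum_ix_i$. A *word* is a finite sequence of edges. The *free dynamics* is Algorithm 1 with all losses equal to zero, so that $y_i=x_i+\sigma_i\mu_i$. It is linear and fixes every point of $\mathcal C\times\{0\}$.

### D.1 Amplification

Let $N(z)>0$. We first show that the free dynamics can reach a state in which $\mu_k+\mu_l\ne0$ for some edge $(k,l)$.

Suppose that it cannot. Since $n\ge3$, the endpoints of any edge can be labelled $k,l$ so that $l$ has another neighbor $j\ne k$. Activating $(k,l)$ changes $\mu_l+\mu_j$ by $(y_k-y_l)/2$. Thus $y\in\mathcal C$ at every reachable state, and $\mu$ never changes.

The same activation then adds $\sigma_l\mu_l$ to $y_l$ and leaves $y_j$ unchanged, so $\mu_l=0$. Neighboring multipliers are opposite, which gives $\mu=0$ and $x=y\in\mathcal C$. This contradicts $N(z)>0$.

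From such a state, activate $(k,l)$ repeatedly. The sum $v=\mu_k+\mu_l\ne0$ is preserved. After one activation we have $x_k=x_l$. Each further activation multiplies $\sigma_k\mu_k-\sigma_l\mu_l$ by $1-(\sigma_k+\sigma_l)/2\in[0,1)$. Hence the increment of the common value $x_k=x_l$ satisfies
$$\frac{\sigma_k\mu_k+\sigma_l\mu_l}2\longrightarrow\frac{\sigma_k\sigma_l}{\sigma_k+\sigma_l}\,v\ne0.$$
The other nodes do not move, so both $N$ and $\|m\|$ tend to infinity.

For a fixed word taking $z$ to $z'$, the quantities $N(z')$ and $\|m(z')-m(z)\|$ are seminorms of $(Px,\mu)$. By compactness of the unit sphere, there is $J$ such that, for every $z$, some word of length at most $J$ makes both at least $3N(z)$.

The true dynamics has $y_i=x_i+\sigma_i\mu_i-\sigma_ih_i$ with $\|h_i\|\le G$. Over $J$ steps, this changes each of the two quantities by at most $K_0G$, for a suitable constant $K_0$. So, whenever $N(z)\ge K_0G$, some word of length at most $J$ gives, in the true dynamics,
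$$N(z')\ge2N(z),\qquad\|m(z')-m(z)\|\ge2N(z).\tag{18}$$

### D.2 Slow return

Let $N_0=N(z^0)\ge K_0G>0$, and concatenate $j+1$ words given by (18). The last one moves $m$ by at least $2^{j+1}N_0$. Hence $\|m\|\ge2^jN_0$ either just before it or just after it.

There is therefore a word of length $t_j\le J(j+1)$ after which $\|m\|\ge2^jN_0$. The event $\Omega_j$ that the algorithm begins with this word has probability at least $p_{\min}^{J(j+1)}$. As $j$ is arbitrary, no deterministic bounded set contains the iterates.

By (4) and $\sum_i\mu_i=0$,
$$\|\mathbb E_tm(z^{t+1})-m(z^t)\|=\frac sn\Big\|\sum_ih_i\Big\|\le sG.\tag{19}$$
Let $X^\star$ lie in the ball of radius $B$ about the origin. Given $t$, take the least $j\ge0$ with $2^jN_0\ge sGt+B+1$. Then $j\le\log_2t+O(1)$, so $t_j\le t$ for large $t$.

By (19), $\mathbb E[\|m(z^t)\|\mid\Omega_j]\ge B+1$. Since $d_t\ge\operatorname{dist}(m(z^t),X^\star)$, we conclude that
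$$\mathbb Ed_t^2\ge\mathbb P(\Omega_j)\ge c_1t^{-\beta},\qquad\beta=J\log_2(1/p_{\min}),$$
for some $c_1>0$. ∎

### D.3 Proof of Remark 2

Split according to whether $T\le t/2$. Using (3), (12) and Hölder's inequality,
$$\mathbb Ed_t^2\le d_0^2\Big(e^{-ct/2}+\mathbb P(T>t/2)^{\eta/(1+\eta)}\Big).\tag{20}$$
Since $\mathbb ET^2<\infty$, the right side decays at least polynomially. If $T$ had moments of all orders, it would decay faster than every power, contradicting Theorem 3.

For the last claim, start all nodes at $u$ with $\mu^0=0$, and let $\|u\|\to\infty$. Then $d_0$ has order $\|u\|$. At $t=\lfloor\|u\|/(2sG)\rfloor$, (19) gives $\|\mathbb Em(z^t)\|\ge\|u\|/2$, so $\mathbb Ed_t^2/d_0^2$ stays bounded away from zero. By (20), so does $\mathbb P(T>t/2)$. Hence $\mathbb ET$ is at least a constant times $d_0$. ∎

## E Proof of Theorem 4

### E.1 Local structure

The point $x^\star$ is the unique minimizer of a real-valued polyhedral function. Therefore
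$$0\in\operatorname{int}\sum_i\partial f_i(x^\star)=\sum_i\operatorname{ri}\partial f_i(x^\star).$$
In particular, $\sum_iU_i^\perp=\mathbb R^p$. Uniqueness of the multiplier gives $\mu_i^\star\in\operatorname{ri}\partial f_i(x^\star)$. The sum $\sum_iU_i^\perp$ is direct, since a nontrivial relation would let us perturb $\mu^\star$.

Consequently, $\mathcal U=\prod_iU_i$ has dimension $(n-1)p$ and meets $\mathcal C$ only at zero. It is a complement of $\mathcal C$, and $\ell>0$.

Let $Q=\operatorname{diag}(Q_i)$ be the orthogonal projector onto $\mathcal U$, and set $\mathcal K=(QLQ)^+$. Then $0\preceq\mathcal K\preceq I/\ell$, and $\mathcal KLu=u$ for $u\in\mathcal U$. For $\mu\in\mathcal C^\perp$,
$$\|\mu\|_{\mathcal K}^2=\max_{u\in\mathcal U}\big(2\langle\mu,u\rangle-\|u\|_L^2\big)=\|\mu\|_{L^+}^2,$$
because the maximized function is invariant under translation by $\mathcal C$. Taking $\mu=b_ev^\top$ for a unit vector $v$ gives $R\le2/\ell$.

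From now on, $z,x,\mu,y$ denote deviations from their optimal values. For small $u\in U_i$, we have $\partial f_i(x^\star+u)=\partial f_i(x^\star)$. This set contains a neighborhood of $\mu_i^\star$ in $\mu_i^\star+U_i^\perp$. The proximal optimality condition therefore gives a radius $\delta_1>0$ such that, for $d(z)\le\delta_1$,
$$y_i=Q_i(x_i+\sigma_i\mu_i),\qquad Q\Pi r=sQ\mu.\tag{21}$$

### E.2 One-step contraction

Define $H(z)=\langle x,\mathcal K\mu\rangle-\frac12\|\mu\|_{\mathcal K}^2$. By (4),
$$\Delta H=\langle I_er,\mathcal K\mu\rangle+\langle x,\mathcal K\Delta\mu\rangle+\langle I_er,\mathcal K\Delta\mu\rangle+\tfrac12\|\Delta\mu\|_{\mathcal K}^2 .$$
The last two terms sum to at least $-\frac12\|I_er\|_{\mathcal K}^2$. For $d(z)\le\delta_1$, (21) then gives
$$\begin{aligned}\mathbb E\Delta H&\ge s\|\mu\|_{\mathcal K}^2-\tfrac12\langle x,y\rangle-\tfrac1{2\ell}\|r\|_\Pi^2\\&\ge V(z)-\|x\|^2-\tfrac14\|y\|^2-\tfrac1{2\nu}\|r\|_\Pi^2 .\end{aligned}$$
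Since $y\in\mathcal U$, we have $\|y\|^2\le\|y\|_L^2/\nu$. By (1), $\|r\|^2\le\|r\|_\Pi^2/\nu$. Using $\|x\|^2\le2\|y\|^2+2\|r\|^2$, we obtain
$$\mathbb E\Delta H\ge V(z)-\frac{3\,\Phi(z)}{\omega\nu}.$$

Moreover, $\nu\le\sqrt{s\ell}$ implies, on all of $\mathcal H$,
$$\nu|H|\le\sqrt s\,\|x\|\|\mu\|_{\mathcal K}+\tfrac s2\|\mu\|_{\mathcal K}^2\le V.$$
Thus $W=V-\frac{\omega\nu}3H$ lies between $\frac{11}{12}V$ and $\frac{13}{12}V$. Combining with Proposition 1,
$$\mathbb EW(z^+)\le W(z)-\tfrac{\omega\nu}3V(z)\le\big(1-\tfrac4{13}\omega\nu\big)W(z)\qquad\text{if }d(z)\le\delta_1.\tag{22}$$

By (9) and (10), $d_{k+1}\le(1+C)d_k$. For fixed $t$ and small enough $d_0$, the first $t$ iterates therefore stay in the region $d\le\delta_1$ for every edge sequence. Iterating (22) proves the upper bound on $\Lambda_t$.

### E.3 Arbitrary initial points

Let $\xi_t=W(z^{t+1})/W(z^t)-1$, with $\xi_t=-\frac4{13}\omega\nu$ if $d_t=0$. These variables are uniformly bounded. By (22), there is a constant $C_2$ such that
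$$\mathbb E_t\xi_t\le-\tfrac4{13}\omega\nu+C_2\,\mathbb I\{d_t>\delta_1\}.$$
By Theorem 2(a), the number $S$ of times with $d_t>\delta_1$ satisfies $(\mathbb ES^2)^{1/2}=O(1+d_0)$.

Let $X$ be the supremum in (13) with $\varepsilon=(\frac4{13}-\frac14)\omega\nu$. Since $1+\xi\le e^\xi$,
$$W(z^t)\le W(z^0)\exp(C_2S+X-\omega\nu t/4).$$
Together with (16), this gives (3) with $c=\omega\nu/4$.

### E.4 Lower bounds

For fixed $t$ and small $d_0$, the iteration is linear by (21), so we may rescale the initial error. Let $u\in\mathcal U$ be a unit vector with $QLu=\ell u$. Write $\mathsf x_t,\mathsf m_t,\mathsf r_t$ for the expectations of $\langle u,x^t\rangle$, $\langle u,\mu^t\rangle$ and $\langle u,r^t\rangle$. By (4) and (21),
$$\mathsf m_{t+1}-\mathsf m_t=-\tfrac\ell2(\mathsf x_t+\mathsf r_t),\qquad\mathsf x_{t+1}-\mathsf x_t=s\,\mathsf m_t-\tfrac\ell2(\mathsf x_t+\mathsf r_t).\tag{23}$$
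The Cauchy–Schwarz inequality, Proposition 1 and (10) give
$$\mathcal E_t:=\tfrac12\mathsf x_t^2+\tfrac s\ell\mathsf m_t^2\le\mathbb Ed_t^2\le d_0^2,\qquad\sum_{k<t}\mathsf r_k^2\le\frac{4d_0^2}s.$$

*Case $\ell\le s$.* Start from $(u,0)$, so that $\mathcal E_0\ge0.9\,d_0^2$. By convexity of $\mathcal E$ and (23),
$$\mathcal E_{k+1}-\mathcal E_k\ge-\tfrac\ell2\mathsf x_k^2-\big(\tfrac\ell2\mathsf x_k+s\,\mathsf m_k\big)\mathsf r_k\ge-\ell d_0^2-\sqrt{3s\ell/2}\;d_0|\mathsf r_k|.$$
Summing gives $\mathcal E_t\ge(0.9-\ell t-\sqrt{6\ell t})\,d_0^2$. This is at least $d_0^2/4$ when $\ell t\le1/25$.

*Case $\ell>s$.* Start from $(0,Lu/\ell)$. Then $d_0^2=s/\ell$, $\mathsf m_0=1$, and $|\mathsf m_k|\le1$ for all $k$. By (23), $\mathsf m_t-\mathsf x_t\ge1-st$. On the other hand,
$$(\mathsf m_t-\mathsf x_t)^2\le(2+\ell/s)\,\mathcal E_t\le3\,\mathcal E_t/d_0^2.$$
Hence $\mathcal E_t\ge d_0^2/4$ when $st\le1/25$.

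*Equal activation probabilities.* Now $\sigma_i=\sigma\le1$ and $\mathsf r_t=\sigma\mathsf m_t$, so (23) is a closed linear system. Its eigenvalues are $1+\lambda$, where
$$\lambda^2+\tfrac{\ell(1+\sigma)}2\lambda+\tfrac{s\ell}2=0.$$
The roots sum to at least $-\ell$, so one has real part at least $-\ell/2$. Their reciprocals sum to $-(1+\sigma)/s$, so one has modulus at most $2s$. The spectral radius is therefore at least $1-a$, where $a=\min\{\ell/2,2s\}\le2\nu$.

Also $a\le1/R\le2/n\le2/3$, so $1-a\ge e^{-2a}\ge e^{-4\nu}$. The two initial states used above span all values of $(\mathsf x_0,\mathsf m_0)$. Since $\mathbb Ed_t^2\ge\mathcal E_t$, we conclude that $\liminf_t\Lambda_t^{1/t}\ge e^{-8\nu}$. ∎

## F Error Bound for the Geometric Median

Let $x^\star$ be a minimizer. If $a_i\ne x^\star$, then $f_i$ is smooth near $x^\star$, and the kernel of its Hessian there is spanned by $x^\star-a_i$. The data are not collinear, so these Hessians have a positive definite sum. Thus $\sum_if_i$ is strongly convex near $x^\star$, and the minimizer is unique.

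The data are distinct, so there is an index $j$ such that $f_i$ is smooth near $x^\star$ for every $i\ne j$. The multiplier $\mu^\star$ is then unique as well.

Let $z$ be close to $z^\star$, and let $v=(h'-\mu,Px)\in F(z)$. Both $x_i-x_j$ and $\sum_ih_i'$ are $O(\|v\|)$. Hence
$$h_j'+\sum_{i\ne j}\nabla f_i(x_j)$$
is a subgradient of $\sum_if_i$ at $x_j$ with norm $O(\|v\|)$. Strong convexity gives $x_j-x^\star=O(\|v\|)$, and the same bound follows for every $x_i$.

For $i\ne j$, we obtain $\mu_i=\nabla f_i(x_i)+O(\|v\|)=\mu_i^\star+O(\|v\|)$. The bound for $\mu_j$ follows from $\sum_i\mu_i=0$. Therefore $d(z)=O(\|v\|)$ near $z^\star$, which is Assumption 1. ∎
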